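# Target Defense on Curved Terrain: Rigidity of the Apollonius Circle and a Sharp Sensing Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many target defense games are solved using one fact about the plane: a faster defender can capture an attacker without letting it get more than an arbitrarily small distance outside their initial Apollonius circle. We ask whether this confinement property survives on curved terrain, modeled as a complete smooth Riemannian surface. Our main result is a rigidity theorem for terrain without walls. If the area of balls grows at most polynomially and confinement holds at every engagement distance for even one speed ratio, then the surface is the Euclidean plane. On any other surface with this confinement property, large balls of radius $R$ have area at least $\exp(R^{a})$, where $a>0$ depends only on the speed ratio. Limited attacker sensing restores confinement. We find the largest sensing radius for which it holds on all surfaces with given curvature bounds and sufficiently large injectivity radius. This guarantee also holds between convex walls.

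## I. INTRODUCTION

Protecting a site in a valley or among mountains is a standard motivation for target defense games. Pourghorban and Maity [1] model such a site as a planar cone, in which one defender meets a sequence of slower attackers. Each attacker notices the defender only within a sensing radius $\rho_A$. From that moment the engagement is decided by the Apollonius circle, because the defender can force capture arbitrarily close to the disc that it bounds [2]. In [1], the classification into breach, evasion and capture, the max-min choice of the capture point, and the bounds on the capture percentage all rest on this fact. Earlier games with limited sensing use the same circle [3], [4].

Valleys and mountains, however, are curved. The Apollonius circle can still be drawn, as the set of points that the two agents need equal time to reach, and the attacker can still reach every point inside it. It is less clear that the defender can protect everything outside. The defender can win the race to each outside point separately, but it has to move before it knows which point the attacker wants.

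We show that the answer depends on the sensing radius. If engagements may start at any distance and there are no walls, then among surfaces of polynomial area growth only the Euclidean plane admits confinement, however fast the defender is. If engagements start within an explicit distance determined by the terrain, confinement holds with no error due to curvature.

### A. Key Related Works

The use of the Apollonius circle in guarding games goes back to Isaacs [5]. In Euclidean space, confinement follows from Petrosyan's parallel pursuit [6] or from the feedback law of [2]. Ivanov and Koshkin [7] recently treated sampled strategies for convex targets. Equal-time regions have also been used with position-dependent speeds [8] and with obstacles [9].

The closest work is that of Huang, Liang, Xu and Deng [10]. They prove confinement in the plane by comparing the angles that two boundary points subtend at the two agents, and by steering toward the boundary point at which the attacker is heading. They also give a counterexample and a necessary condition in the presence of obstacles. Section III adapts their angle comparison and steering rule to surfaces. Pursuit on particular curved surfaces is studied in [11] for the cone and in [12] for the sphere.

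Our rigidity proof uses Hopf's idea of integrating the Riccati equation over all directions [13]. A complete plane without conjugate points is known to be flat if it is Euclidean outside a compact set [14], if its area growth is asymptotically $\pi R^2$ [15], or if it satisfies the parallel postulate [16]. Polynomial area growth does not suffice for that conclusion, as the saddle $z=xy$ shows. The additional information has to come from the game.

### B. Main Contributions

Let $\nu<1$ be the speed ratio. Let $\rho^*$ be the largest distance up to which the defender can always enforce the Apollonius circle on a given complete smooth surface without walls.

- **Rigidity (Theorem 1).** If $\rho^*=\infty$ for a single $\nu$, then either the surface is the Euclidean plane, or its large balls have area at least $\exp(R^{a})$ with $a=1/(35\ln(2/\nu))$. As $\nu\to0$, this exponent is optimal up to a factor $O(\ln\ln(1/\nu))$.
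- **A sharp sensing radius (Theorem 2).** We compute the infimum of $\rho^*$ over all surfaces with given curvature bounds and sufficiently large injectivity radius.
- **Strategies on both sides of the threshold (Lemmas 3 and 4).** Up to distance $\rho^*$, the defender needs only past positions of the attacker, and convex walls are allowed. With any larger sensing radius and no walls, there is an engagement in which the attacker surely leaves the circle by making one turn.

We do not compute the winning regions beyond the threshold.

### C. Organization

Section II sets up the game, and Section III converts confinement into an inequality on the spreading of geodesics. Section IV proves the rigidity theorem and Section V derives the sharp sensing radius. Section VI gives examples, and Section VII closes with open questions.

*Notation:* Tangent vectors are bold, and $S_x$ is the circle of unit tangent vectors at $x$. A *segment* is a minimizing geodesic. The closed ball of radius $r$ about $x$ is $B(x,r)$, and its area is $V(x,r)$.

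## II. PROBLEM STATEMENT

A *terrain* is a connected, complete, smooth Riemannian surface $M$ without boundary. Its distance, Gauss curvature and injectivity radius are $d$, $K$ and $\operatorname{inj}M$. An *environment* is a closed set $X\subseteq M$ in which any two points are joined by a segment of $M$ lying in $X$. Examples are $M$ itself and the convex planar wedge between the walls in [1]. Unless stated otherwise, $X=M$.

### A. Agents' Dynamics and Capabilities

Fix $\nu\in(0,1)$. The defender follows a $1$-Lipschitz path $x_D(t)$ in $X$, and the attacker follows a $\nu$-Lipschitz path $x_A(t)$ in $X$. Capture occurs when they coincide. A *strategy* of the defender assigns a defender path to each attacker path, in such a way that $x_D$ on $[0,t]$ depends only on $x_A$ on $[0,t]$.

As in [1], an engagement starts when the attacker senses the defender. Its initial positions $p=x_D(0)$ and $e=x_A(0)$ therefore satisfy $0<d(p,e)\le\rho_A$.

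### B. Apollonius Circle

Define
$$
g_{p,e}(y)=d(e,y)-\nu\,d(p,y),\qquad \mathcal A(p,e)=\{g_{p,e}\le0\},\qquad \Gamma(p,e)=\{g_{p,e}=0\}.
$$
In the plane, $\Gamma$ is the Apollonius circle and $\mathcal A$ is its disc. The triangle inequality gives
$$
g_{p,e}(y)\ge(1-\nu)\,d(p,y)-d(p,e).\tag{1}
$$
Hence $\mathcal A(p,e)\subseteq B\big(p,\,d(p,e)/(1-\nu)\big)$. Along every segment leaving $e$, the function $g_{p,e}$ increases at rate at least $1-\nu$.

**Lemma 1.** *If $g_{p,e}(z)<0$, an attacker running at full speed along a segment to $z$ arrives uncaptured, whatever the defender does.*

*Proof.* A capture at time $t\le d(e,z)/\nu$ would give $d(p,z)\le t+d(e,z)-\nu t\le d(e,z)/\nu$. ∎

**Definition 1.** The pair $(p,e)$ is *confinable in $X$* if, for every $\epsilon>0$, some strategy captures every attacker path in finite time, with the attacker remaining within $\epsilon$ of $\mathcal A(p,e)\cap X$ until capture. The *critical sensing radius* is
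$$
\rho^*(M,\nu)=\sup\{\rho\ge0:\ \text{every pair with }0<d(p,e)<\rho\text{ is confinable in }M\}.
$$

By [2], $\rho^*(\mathbb R^2,\nu)=\infty$.

### C. Spreading of Geodesics

We use the basic facts on cut points, first variation and Sturm comparison from [17]. Along a unit-speed geodesic $\gamma$, consider the Jacobi equation
$$
y''(t)+K(\gamma(t))\,y(t)=0 .
$$
Let $J_\gamma(s,t)$ be the value at $t$ of the solution with $y(s)=0$ and $y'(s)=1$. If $y_1,y_2$ are solutions with Wronskian $1$, then
$$
J_\gamma(s,t)=y_1(s)y_2(t)-y_2(s)y_1(t).\tag{2}
$$

For $d(x,z)<\operatorname{inj}M$, put $J(x,z)=J_\gamma(0,d(x,z))$, where $\gamma$ is the segment from $x$ to $z$. By (2), $J(x,z)=J(z,x)$. This number is positive for $x\ne z$, and in polar coordinates about $x$ the metric is $ds^2+J(x,\cdot)^2d\theta^2$.

## III. GAME ANALYSIS

For $\rho\in(0,\infty]$, let $\mathrm C(\rho)$ denote the following two conditions.

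1. $\operatorname{inj}M\ge\rho/(1-\nu)$.
2. Whenever $0<d(p,e)<\rho$ and $x\in\Gamma(p,e)$,
$$
|\cos\varphi-\nu|\;J(e,x)\le(1-\nu\cos\varphi)\;J(p,x),\tag{3}
$$
where $\varphi$ is the angle at $x$ between the segments to $p$ and to $e$.

In this section we show that
$$
\rho\le\rho^*(M,\nu)\iff \mathrm C(\rho).\tag{4}
$$

### A. Matching the Attacker's Heading

**Lemma 2.** *Let $0<d(p,e)<(1-\nu)\operatorname{inj}M$. For each $\mathbf u\in S_e$ there is exactly one point $x(\mathbf u)\in\Gamma(p,e)$ whose segment from $e$ starts in direction $\mathbf u$. Let $\Psi(\mathbf u)\in S_p$ be the direction from $p$ to that point. Then $\Psi$ depends smoothly on $(p,e,\mathbf u)$, and its angular derivative satisfies, with $x=x(\mathbf u)$,*
$$
|\Psi'(\mathbf u)|=\frac{|\cos\varphi-\nu|\,J(e,x)}{(1-\nu\cos\varphi)\,J(p,x)} .
$$

*Proof.* Put $s_1=\nu d(p,e)/(1-\nu)<\operatorname{inj}M$. By (1), $\Gamma\subseteq B(e,s_1)$. Along each segment of length $s_1$ from $e$, the function $g_{p,e}$ increases strictly from a negative value to a nonnegative one. This gives existence and uniqueness. By (1), both distance functions are smooth near $\Gamma$, so the implicit function theorem gives smoothness.

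Let $\mathbf a$ and $\mathbf b$ be the gradients of $d(e,\cdot)$ and $d(p,\cdot)$ at $x$, and let $\perp$ denote rotation by a right angle. The vector $(\mathbf a-\nu\mathbf b)^\perp$ is tangent to $\Gamma$. Its inner products with $\mathbf a^\perp$ and $\mathbf b^\perp$ are $1-\nu\cos\varphi$ and $\cos\varphi-\nu$. Dividing by $J(e,x)$ and $J(p,x)$, respectively, gives the rates of change of the polar angles about $e$ and $p$. ∎

Thus (3) says that $\Psi$ does not increase angles:
$$
\langle\Psi(\mathbf u),\Psi(\mathbf u')\rangle\ge\langle\mathbf u,\mathbf u'\rangle\qquad\text{for all }\mathbf u,\mathbf u'\in S_e.\tag{5}
$$
In the plane, this is the inequality of [10, Lemma 8].

### B. The Defender's Strategy

**Lemma 3 (Sufficient).** *Suppose $\mathrm C(\rho)$ holds, and let $X$ be an environment. Every pair $p_0,e_0\in X$ with $0<d(p_0,e_0)\le\rho$ is confinable in $X$.*

*Proof.* We first find a good velocity, then a good finite step, and then a strategy.

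*Step 1: a velocity.* Let $p,e\in X$ with $0<d(p,e)<\rho$. Let $\mathbf n\in S_p$ point toward $e$, and let $\mathbf m\in S_e$ point directly away from $p$. The geodesic from $p$ through $e$ minimizes up to length $d(p,e)/(1-\nu)$, so $\Psi(\pm\mathbf m)=\mathbf n$. We claim that
$$
\langle\Psi(\mathbf u),\mathbf n\rangle\ge|\langle\mathbf u,\mathbf m\rangle|\quad\text{and}\quad\langle\Psi(\mathbf u),\mathbf n\rangle>0 .\tag{6}
$$
The first inequality follows from (5). If the second failed, then $\mathbf u\perp\mathbf m$ and $\Psi(\mathbf u)\perp\mathbf n$. On the half circle from $\mathbf m$ through $\mathbf u$ to $-\mathbf m$, the map $\Psi$ would then run out along a quarter circle and back at unit speed. This contradicts smoothness at $\mathbf u$.

Let $I\subset S_p$ be the set of directions from $p$ to points of $\mathcal A(p,e)\cap X$. The set $\mathcal A(p,e)\cap X$ is compact and star-shaped about $e$, so $I$ is a closed arc containing $\mathbf n$. Every segment from $p$ to $\mathcal A(p,e)$ meets $\Gamma(p,e)$. Hence $I\subseteq\Psi(S_e)$, which by (6) lies in the open half circle centered at $\mathbf n$.

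Suppose the attacker has velocity $\nu\sigma\mathbf u$, with $\sigma\in[0,1]$. Let $\mathbf w$ be the point of $I$ closest to $\Psi(\mathbf u)$. Then
$$
\langle\mathbf w,\mathbf w'\rangle\ge\langle\Psi(\mathbf u),\mathbf w'\rangle\qquad\text{for all }\mathbf w'\in I .
$$
For $\eta\in(0,1]$, give the defender the velocity
$$
\mathbf v=\sigma\mathbf w+(1-\sigma+\eta)\,\mathbf n .
$$
Its norm is at most $1+\eta$. Its direction lies in $I$, so the geodesic with this velocity stays in $X$ for a short time.

For $y=x(\mathbf u')\in\Gamma(p,e)\cap X$ we have $\Psi(\mathbf u')\in I$. First variation, (5) and (6) give
$$
\frac{d}{dt}g_{p,e}(y)=\nu\langle\mathbf v,\Psi(\mathbf u')\rangle-\nu\sigma\langle\mathbf u,\mathbf u'\rangle\ge\nu\eta\,\langle\mathbf n,\Psi(\mathbf u')\rangle>0,\tag{7}
$$
$$
\frac{d}{dt}d(p,e)=\nu\sigma\langle\mathbf u,\mathbf m\rangle-\langle\mathbf v,\mathbf n\rangle\le-(1-\nu)\langle\Psi(\mathbf u),\mathbf n\rangle-\eta .\tag{8}
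$$

*Step 2: a finite step.* Write $d_0=d(p_0,e_0)$ and take $0<\delta<d_0/5$. Let $q_0$ be the point at distance $\delta$ from $p_0$ on a segment in $X$ to $e_0$. Put
$$
U=\{y\in X:\ g_{q_0,e_0}(y)<0\}.
$$
Call $(q,e)\in X\times X$ *safe* if $g_{q,e}\ge0$ on $X\setminus U$. This is a closed condition, and $(q_0,e_0)$ is safe. A safe pair with $q\ne e$ has $e\in U$, because $g_{q,e}(e)<0$.

The pairs with $e\in\overline U$ and $\delta\le d(q,e)\le d_0-\delta$ form a compact set $\mathcal K$. Let $c>0$ be the minimum of $(1-\nu)\langle\Psi(\mathbf u),\mathbf n\rangle$ over these pairs and all $\mathbf u$.

Let $(q,e)$ be safe with $4\delta\le d(q,e)\le d_0-\delta$, and let $e'\in X$ satisfy $d(e,e')\le\nu\delta$. We claim that some $q'\in X$ satisfies
$$
d(q,q')\le\delta,\qquad (q',e')\text{ is safe},\qquad d(q',e')\le d(q,e)-c\delta.\tag{9}
$$

To see this, let $e(t)$, $0\le t\le\delta$, run along a segment in $X$ from $e$ to $e'$ at constant speed. Fix $\eta\in(0,1]$. By compactness, there is a largest $t\in[0,\delta]$ for which some $p\in X$ satisfies
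$$
d(q,p)\le(1+\eta)t,\qquad (p,e(t))\text{ is safe},\qquad d(p,e(t))\le d(q,e)-ct .
$$
The distance in this pair is at least $\delta$, so the pair belongs to $\mathcal K$.

Suppose $t<\delta$, and move $p$ with the velocity from Step 1. The zeros of $g_{p,e(t)}$ on $X\setminus U$ form a compact set. By (7), $g$ increases on a neighborhood of that set for a uniform short time. On the rest of $X\setminus U$, it has a positive lower bound by (1), and it changes at a bounded rate. The pair therefore remains safe for a short time. By (8), its distance decreases at rate greater than $c$. This contradicts the choice of $t$. Hence $t=\delta$, and a limit as $\eta\to0$ gives (9).

*Step 3: a strategy.* Put $e_j=x_A(j\delta)$. The defender moves to $q_0$ during $[0,\delta]$. At time $(j+1)\delta$ it is at a point $q_j$ with $(q_j,e_j)$ safe. If $d(q_j,e_j)\ge4\delta$, it observes $e_{j+1}$ and spends the next period moving to a point $q_{j+1}$ given by (9).

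After boundedly many periods, $d(q_j,e_j)<4\delta$. Until that time $t_1=(j+1)\delta$, the attacker has stayed within $2\delta$ of $U$. At time $t_1$ the agents are less than $5\delta$ apart. The defender reaches $x_A(t_1)$ at time $t_1+5\delta$ and then follows the attacker's trail:
$$
x_D(t)=x_A\big(t_1+(t-t_1-5\delta)/\nu\big).
$$
This path is $1$-Lipschitz, uses no future positions, and captures by time $t_1+5\delta/(1-\nu)$.

The attacker thus stays within $7\delta/(1-\nu)$ of $U$. Finally, $U\subseteq X\cap\{g_{p_0,e_0}\le\nu\delta\}$, and these compact sets decrease to $\mathcal A(p_0,e_0)\cap X$ as $\delta\to0$. A small $\delta$ gives any prescribed $\epsilon$. ∎

### C. The Attacker's Feint

**Lemma 4 (Necessary).** *Suppose $\mathrm C(\rho)$ fails. Then there are a pair with $0<d(p,e)<\rho$ and a finite target $T\subset M\setminus\mathcal A(p,e)$ that the attacker can reach uncaptured against every defender. It does so by running along a segment, observing the defender once from a distance less than $\rho$, and running along a second segment. In particular, $(p,e)$ is not confinable.*

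*Proof.* Assume that no such pair and target exist. We derive $\mathrm C(\rho)$.

*Step 1: the forced response.* Let $0<d(p,e)<\rho$, and let $x\in\Gamma(p,e)$ not be a cut point of $e$. Take $0<t<d(p,x)$ with $d(p,e)+2t<\rho$. By Lemma 1, the attacker can run toward $x$ for time $t$ and arrive uncaptured at a point $e_t$.

Consider the open sets $\{q:g_{q,e_t}(z)<0\}$, indexed by $z\notin\mathcal A(p,e)$. If they covered $B(p,t)$, a finite subcover and Lemma 1 would provide a target $T$. Hence some $q\in B(p,t)$ satisfies
$$
g_{q,e_t}\ge0\quad\text{on the closure of }M\setminus\mathcal A(p,e).\tag{10}
$$
This closure contains every point of $\Gamma(p,e)$ that is not a cut point of $e$, since the segment from $e$ extends past such a point. Evaluating (10) at $x$ gives $d(q,x)\le d(p,x)-t$. Thus $q$ lies on a segment from $p$ to $x$, at distance $t$ from $p$.

*Step 2: the injectivity radius.* Suppose $\operatorname{inj}M<\rho/(1-\nu)$. In a complete manifold, the points joined to $p$ by at least two segments are dense in the cut locus of $p$ [18]. So there are points $p,x$ joined by at least two segments of length $s<\rho/(1-\nu)$. Let $\mathcal B\subseteq S_x$ be the set of terminal velocities of these segments.

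Choose $\mathbf a\in S_x$ close to an element of $\mathcal B$, and put $e=\exp_x(-\nu s\,\mathbf a)$. By continuity of the cut distance, $d(e,x)=\nu s$ and $x$ is not a cut point of $e$. Also $d(p,e)$ is close to $(1-\nu)s$, so $0<d(p,e)<\rho$. If $\mathcal B=\{\mathbf b_0,\mathbf b_1\}$ has exactly two elements, we further require that neither vector $\mathbf a-\nu\mathbf b_i$ be parallel to $\mathbf b_0-\mathbf b_1$. This excludes at most four choices of $\mathbf a$.

Take $q$ from Step 1, and let $\mathbf b\in\mathcal B$ be the terminal velocity of its segment. The function $g_{q,e_t}$ is smooth near $x$, vanishes at $x$, and has gradient $\mathbf a-\nu\mathbf b$ there. For every $\mathbf b'\in\mathcal B$ and every tangent vector $\mathbf v$ at $x$, first variation gives
$$
g_{p,e}(\exp_x h\mathbf v)\ge h\langle\mathbf a-\nu\mathbf b',\mathbf v\rangle-o(h)\qquad(h\downarrow0).
$$
By (10), $\langle\mathbf a-\nu\mathbf b',\mathbf v\rangle>0$ therefore implies $\langle\mathbf a-\nu\mathbf b,\mathbf v\rangle\ge0$. The nonzero vectors $\mathbf a-\nu\mathbf b'$ and $\mathbf a-\nu\mathbf b$ must be parallel.

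Consequently, $\mathcal B$ lies on the line through $\mathbf b$ with direction $\mathbf a-\nu\mathbf b$. A line meets a circle at most twice, so $\mathcal B$ has exactly two elements. This contradicts the choice of $\mathbf a$.

*Step 3: inequality (3).* Lemma 2 now applies to every pair with $0<d(p,e)<\rho$. For $x=x(\mathbf u)$, Step 1 forces $q=\exp_p(t\Psi(\mathbf u))$ for all small $t$. Evaluate (10) at $x(\mathbf u')$ and differentiate at $t=0$. The result is (5), which implies (3). ∎

Lemmas 3 and 4 prove (4).

### D. Outcome of an Engagement

**Corollary 1.** *Let $X$ be an environment, and let $p,e\in X$ satisfy $0<d(p,e)\le\rho_A\le\rho^*(M,\nu)$.*

1. *Let $Z\subseteq X$ be closed. If $Z\cap\mathcal A(p,e)=\emptyset$, the defender can capture the attacker before it reaches $Z$. If $g_{p,e}<0$ somewhere on $Z$, the attacker can reach $Z$ uncaptured.*
2. *Let $P$ be a continuous reward for the capture location. The supremum of the rewards that capturing strategies can guarantee is $\min_{\mathcal A(p,e)\cap X}P$.*

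*Proof.* The defender's guarantees follow from (4), Lemma 3 and compactness. By Lemma 1, the attacker can reach any point of $X\cap\{g_{p,e}<0\}$ and wait there. These points are dense in $\mathcal A(p,e)\cap X$. ∎

**Remark 1.** Take $Z$ to be the target together with the exit from the sensing region, and take $P$ to be a continuous reward for future engagements. Corollary 1 then carries the capture test and the inner minimization of the Stackelberg game in [1] over to curved terrain.

## IV. RIGIDITY UNDER UNLIMITED SENSING

**Theorem 1.** *Let $M$ be a terrain with $\rho^*(M,\nu)=\infty$ for some $\nu\in(0,1)$, and let $o\in M$. Then either $M$ is isometric to the Euclidean plane, or*
$$
V(o,R)\ge\exp(R^{a})\quad\text{for all large }R,\qquad a=\frac1{35\ln(2/\nu)} .
$$
*In particular, every terrain of at most polynomial area growth, other than the Euclidean plane, has $\rho^*(M,\nu)<\infty$ for every $\nu\in(0,1)$.*

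The proof first shows that geodesics spread at comparable rates in all directions. It then shows that slow area growth must be quadratic along a sequence of scales. An integral argument at those scales gives flatness.

In Subsections A–C we assume $\rho^*=\infty$. By (4), $\operatorname{inj}M=\infty$. Thus all geodesics minimize and every exponential map is a diffeomorphism. Moreover, (3) holds for all triples with $d(e,x)=\nu d(p,x)>0$. Put
$$
\lambda=\nu^{-3},\qquad \Lambda=7\nu^{-7}.
$$

### A. Comparing Directions

**Lemma 5.** *If $\lambda\,d(x,y)\le d(x,z)$, then $J(x,y)\le\nu^{-2}J(x,z)$.*

*Proof.* When $d(x,e)=\nu d(x,p)$, inequality (3) gives
$$
J(x,e)\le J(x,p)\ \text{ if }\varphi\in\{0,\pi\},\qquad J(x,e)\le\nu^{-1}J(x,p)\ \text{ if }\varphi\ge\pi/2.\tag{11}
$$
We first remove the restriction to an exact length ratio, by showing that on every geodesic $\gamma$,
$$
J_\gamma(0,t)\le J_\gamma(0,s)\qquad\text{for }0<t\le\nu s.\tag{12}
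$$
The case $t=\nu s$ is contained in (11). Otherwise put $r=(t-\nu s)/(1-\nu)<0$. Then $t-r=\nu(s-r)$, so (11) gives $J_\gamma(r,t)\le J_\gamma(r,s)$. Expanding (2) yields
$$
J_\gamma(r,t)J_\gamma(0,s)=J_\gamma(r,0)J_\gamma(t,s)+J_\gamma(r,s)J_\gamma(0,t).
$$
All factors are positive, and (12) follows.

Now let $\ell=d(x,y)>0$. Choose a direction at $x$ that makes an angle of at least $\pi/2$ with the directions to both $y$ and $z$. Let $y'$ lie in that direction at distance $\ell/\nu$. Let $y''$ lie in the direction of $z$ at distance $\ell/\nu^2$. By (11) and (12),
$$
J(x,y)\le\nu^{-1}J(x,y')\le\nu^{-2}J(x,y'')\le\nu^{-2}J(x,z).\qquad∎
$$

### B. Area Growth

Write $V(R)=V(o,R)$ and $Q(R)=V(\Lambda R)/V(R)$.

**Lemma 6.** *For every $R>0$,*
$$
V(R)\le2\pi\nu^{-6}\,Q(R)^2R^2.\tag{13}
$$
*Moreover,*
$$
J(x,z)\le Q(R)\,J(o,z)\quad\text{if }d(o,x)\le R\text{ and }\lambda R\le d(o,z)\le2\lambda R.\tag{14}
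$$

*Proof.* Area is the integral of $J$ in polar coordinates. Apply Lemma 5 to the points of $B(x,r)$, and then to the points of $B(x,2\lambda r)\setminus B(x,\lambda r)$. This gives
$$
J(x,z)\ge\frac{\nu^2V(x,r)}{2\pi r}\ \text{ if }d(x,z)\ge\lambda r,\qquad J(x,y)\le\frac{V(x,2\lambda r)}{2\pi r}\ \text{ if }d(x,y)\le r.\tag{15}
$$

For $x,z$ as in (14), we have $d(x,z)\le3\lambda R$ and $B(x,6\lambda^2R)\subseteq B(o,\Lambda R)$. Hence
$$
J(x,z)\le\frac{V(\Lambda R)}{6\pi\lambda R},\qquad J(o,z)\ge\frac{\nu^2V(R)}{2\pi R}.
$$
Since $\lambda\nu^2\ge1$, this proves (14).

For (13), let $\gamma$ be a unit-speed geodesic from $o$, and put $y(t)=J_\gamma(0,t)$. Set $r_0=\lambda R$ and $r_1=r_0+r_0/\nu$. Since $2\lambda r_1\le\Lambda R$, (15) gives
$$
\frac{\nu^2V(R)}{2\pi R}\le y(t)\le\frac{V(\Lambda R)}{2\pi\lambda R}\qquad(r_0\le t\le r_1).
$$
Thus $y$ varies by a factor of at most $Q(R)$ on this interval.

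Apply (11) with $x=\gamma(r_0)$, $e=o$ and $p=\gamma(r_1)$, so that $\varphi=\pi$. Reduction of order in the Jacobi equation then gives
$$
\frac{\nu^2V(R)}{2\pi R}\le y(r_0)\le J_\gamma(r_0,r_1)=y(r_0)\,y(r_1)\int_{r_0}^{r_1}\frac{dt}{y(t)^2}\le Q(R)^2\,\frac{\lambda R}{\nu}.
$$
This is (13). ∎

### C. Flatness

**Lemma 7.** *If $Q(R_i)\le Q_0<\infty$ along a sequence $R_i\to\infty$, then $K\equiv0$.*

*Proof.* For $z\in M$, let $\mathbf n_z=\nabla d(z,\cdot)$ and $k_z=\operatorname{div}\mathbf n_z$. In polar coordinates about $z$, we have $k_z=\partial_sJ/J$ and $\partial_sk_z=-k_z^2-K$. Therefore, away from $z$,
$$
\operatorname{div}(k_z\mathbf n_z)=-K,\qquad\operatorname{div}\Big(\frac{k_z\mathbf n_z}{J(z,\cdot)}\Big)=-\frac{k_z^2+K}{J(z,\cdot)} .
$$
For a Lipschitz function $f$ whose support is compact and avoids $z$, integration by parts gives
$$
\int fK\,dx=\int k_z\langle\nabla f,\mathbf n_z\rangle\,dx,\tag{16}
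$$
$$
\int f\,\frac{k_z^2+K}{J(z,x)}\,dx=\int\frac{k_z\langle\nabla f,\mathbf n_z\rangle}{J(z,x)}\,dx.\tag{17}
$$
We will average both identities over distant points $z$.

*Step 1: averaging measures.* Fix a Lipschitz function $\omega\ge0$ supported in $[1,2]$, with $2\pi\int\omega=1$. Put $r_i=\lambda R_i$ and
$$
w_i(z)=\frac1{r_i}\,\omega\Big(\frac{d(o,z)}{r_i}\Big),\qquad \mu_{i,x}(dz)=\frac{w_i(z)}{J(z,x)}\,dz .
$$
Let $m_i(x)$ be the total mass of $\mu_{i,x}$.

In polar coordinates $(s,\theta)$ about $x$, we have $dz/J(z,x)=ds\,d\theta$ and $|d(o,z)-s|\le d(o,x)$. Replacing $d(o,z)$ by $s$ would make the mass exactly $1$. The replacement changes the integrand by $O(d(o,x)/r_i^2)$, and only for $s\le2r_i+d(o,x)$. Hence $m_i(o)=1$, and $m_i\to1$ uniformly on compact sets. By (14),
$$
\mu_{i,o}\le Q_0\,\mu_{i,x}\qquad\text{for }x\in B(o,R_i).\tag{18}
$$

*Step 2: an energy bound.* Fix a compactly supported Lipschitz function $\chi$. Take $i$ so large that its support lies in $B(o,R_i)$ and $m_i\le2$ on the support. Define the finite quantities
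$$
D=\int|\nabla\chi|^2dx,\qquad E_i=\int\!\!\int\chi(x)^2\,k_z(x)^2\,\mu_{i,x}(dz)\,dx .
$$
Put $f=\chi^2$ in (16) and integrate against the probability measure $\mu_{i,o}$. The Cauchy–Schwarz inequality and (18) give
$$
\Big|\int\chi^2K\,dx\Big|\le2\sqrt{Q_0E_iD}.
$$
Put $f=\chi^2$ in (17) and integrate against $w_i(z)\,dz$. Cauchy–Schwarz now gives
$$
E_i+\int\chi^2K\,m_i\,dx\le2\sqrt{2E_iD}.
$$
Since $m_i\to1$ uniformly on the support of $\chi$, these two bounds imply $E_i\le C\sqrt{E_iD}+o(1)$, where $C=2\sqrt{Q_0}+2\sqrt2$. Thus
$$
\limsup_{i\to\infty}E_i\le C^2D,\tag{19}
$$
and $C$ does not depend on $\chi$.

*Step 3: cutoffs of small energy.* Let $f$ be any smooth function with compact support, and let $\chi=1$ on its support. Integrate (16) against $\mu_{i,o}$, and use (18) and (19). We obtain
$$
\Big(\int fK\,dx\Big)^2\le Q_0\,C^2D\int|\nabla f|^2dx.\tag{20}
$$

It remains to make $D$ small. Pass to a subsequence with $R_{j+1}\ge2R_j$ and with the support of $f$ inside $B(o,R_1/2)$. Let $\chi_j$ equal $1$ on $B(o,R_j/2)$, vanish outside $B(o,R_j)$, and be affine in $d(o,\cdot)$ in between. By (13),
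$$
\int|\nabla\chi_j|^2dx\le\frac{4V(R_j)}{R_j^2}\le8\pi\nu^{-6}Q_0^2 .
$$
The gradients of the $\chi_j$ are supported on annuli with disjoint interiors. Hence $\chi=(\chi_1+\dots+\chi_n)/n$ has $D\le8\pi\nu^{-6}Q_0^2/n$. Letting $n\to\infty$ in (20) gives $\int fK\,dx=0$ for every $f$. ∎

*Proof of Theorem 1.* If $Q$ is bounded along a sequence tending to infinity, then $M$ is flat by Lemma 7. It is also complete and simply connected, so it is the Euclidean plane.

Otherwise $Q(R)\to\infty$, and $V$ grows faster than every polynomial. For all large $R$ we then have $2\pi\nu^{-6}R^2\le V(R)^{1/2}$, and (13) gives
$$
V(\Lambda R)\ge V(R)^{5/4}.
$$
Iteration and monotonicity of $V$ yield $\ln V(R)\ge cR^{a'}$ for large $R$, where $c>0$ and $a'=\ln(5/4)/\ln\Lambda$. Since $\ln(5/4)>1/5$ and $\ln\Lambda\le7\ln(2/\nu)$, we have $a'>a$. ∎

### D. Tightness of the Growth Bound

The bound in Theorem 1 cannot be replaced by exponential growth, or by $\exp(R^a)$ with a positive exponent independent of $\nu$.

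**Lemma 8.** *For every $b\in(0,1)$ there is a terrain with $K<0$ and $V(o,R)\le2\pi R^2\exp(2R^b/b)$, such that $\rho^*=\infty$ whenever $\nu^b\le b/32$.*

*Proof.* Take the rotationally symmetric plane with
$$
K=-k(r)^2,\qquad k(r)=(1+r^2)^{(b-1)/2},\qquad r=d(o,\cdot).
$$
By the Cartan–Hadamard theorem, $\operatorname{inj}M=\infty$. Along any unit-speed geodesic, $|dk/dt|\le k^2$. Hence $Y(t)=t\exp(2\int_0^tk)$ satisfies $Y''\ge k^2Y$, and Sturm comparison gives
$$
J_\gamma(0,t)\le t\exp\Big(2\int_0^tk\Big).\tag{21}
$$
Since $k(r)\le r^{b-1}$, the area bound follows.

Let $d(x,p)=s$, $d(x,e)=\nu s$ and $d(o,x)=\ell$. Put $k_0=k(\ell+s)$. On $B(x,s)$ we have $k_0\le k(r)\le k_0\big((\ell+s)/r\big)^{1-b}$. We bound the integral of $k$ along the segment from $x$ to $e$, noting that $\nu\le1/2$.

If $\ell\ge s$, then $r\ge(\ell+s)/4$ on the segment, so the integral is at most $4\nu k_0s$. If $\ell<s$, let $t_0$ be the parameter of a point of the segment closest to $o$. The triangle inequality gives $r(t)\ge|t-t_0|/2$, so the integral is at most
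$$
2k_0\int_0^{\nu s}(4s/t)^{1-b}\,dt\le\frac{8\nu^b}{b}\,k_0s .
$$
In both cases it is at most $k_0s/4$. By (21) and Sturm comparison,
$$
J(x,e)\le\frac s2\exp(k_0s/2)\le s\cosh(k_0s/2)\le\frac{\sinh(k_0s)}{k_0}\le J(x,p).
$$
This implies (3), because
$$
(1-\nu\cos\varphi)^2-(\cos\varphi-\nu)^2=(1-\nu^2)\sin^2\varphi\ge0.\tag{22}
$$
The claim follows from (4). ∎

**Remark 2.** For small $\nu$, Lemma 8 allows $b=2\ln\ln(1/\nu)/\ln(1/\nu)$. The exponent in Theorem 1 is therefore optimal up to a factor $O(\ln\ln(1/\nu))$ as $\nu\to0$.

## V. BOUNDS ON THE SENSING RADIUS

We now return to a finite sensing radius. Let $\operatorname{sn}_\kappa$ be the solution of $y''+\kappa y=0$ with $y(0)=0$ and $y'(0)=1$. For $\kappa_-\le\kappa_+$, define
$$
R_0=\inf\{s>0:\ \operatorname{sn}_{\kappa_-}(\nu s)>\operatorname{sn}_{\kappa_+}(s)\}\in(0,\infty].
$$
If $\kappa_+>0$, then $R_0<\pi/\sqrt{\kappa_+}$. We read $\pi/\sqrt{\kappa_+}$ as $\infty$ when $\kappa_+\le0$.

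**Theorem 2.** *Every terrain with $\kappa_-\le K\le\kappa_+$ satisfies*
$$
(1-\nu)\min\{R_0,\operatorname{inj}M\}\ \le\ \rho^*(M,\nu)\ \le\ (1-\nu)\operatorname{inj}M .
$$
*The constant $R_0$ is sharp. If $R_0<\infty$ and $\rho>(1-\nu)R_0$, then some terrain with $\kappa_-\le K\le\kappa_+$ and $\operatorname{inj}M>R_0$ has $\rho^*(M,\nu)<\rho$.*

*Proof.* The upper bound follows from (4). For the lower bound, let $0<d(p,e)<(1-\nu)\min\{R_0,\operatorname{inj}M\}$ and $x\in\Gamma(p,e)$. By (1), $s=d(p,x)$ is less than both $R_0$ and $\operatorname{inj}M$. Sturm comparison gives
$$
J(e,x)\le\operatorname{sn}_{\kappa_-}(\nu s)\le\operatorname{sn}_{\kappa_+}(s)\le J(p,x).
$$
Now (22) gives (3), and (4) gives the bound.

For sharpness, choose $s$ with
$$
R_0<s<\min\Big\{\frac{\rho}{1-\nu},\frac{\pi}{\sqrt{\kappa_+}}\Big\},\qquad\operatorname{sn}_{\kappa_-}(\nu s)>\operatorname{sn}_{\kappa_+}(s).
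$$
If $\kappa_-=\kappa_+$, the simply connected surface of that curvature violates (3) with $\varphi=0$ and $d(p,x)=s$. Otherwise choose $\kappa_-<\alpha<\beta<\kappa_+$ with $\operatorname{sn}_\alpha(\nu s)>\operatorname{sn}_\beta(s)$. We will place the defender's route in a thin strip of higher curvature and the attacker's route just outside it.

*Step 1: the terrain.* Start with the simply connected surface $M_\alpha$ of curvature $\alpha$ and a segment of length $s$ from $x$ to $p$. Near a slight extension of this segment, Fermi coordinates express the metric as $dy^2+h(y)^2dt^2$, where $h=\operatorname{sn}_\alpha'$.

Let $\zeta(t)\in[0,1]$ be a smooth cutoff, supported in this chart and equal to $1$ on $[0,s]$. For small $\epsilon>0$, take a smooth even function $\psi$ supported in $[-\epsilon,\epsilon]$, with
$$
\psi(0)=0,\qquad\psi''(0)=1,\qquad-\epsilon\le\psi''\le1 .
$$
To obtain $\psi''$, start with a narrow even bump of height $1$ at the origin. Add an even correction in $\epsilon/2<|y|<\epsilon$ that makes $\int_0^\epsilon\psi''=\int_0^\epsilon y\psi''=0$. The correction can be made as small as we wish by narrowing the bump. Note that $|\psi'|\le\epsilon$ and $|\psi|\le\epsilon^2$.

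Replace $h$ by
$$
H=h-(\beta-\alpha)\,\zeta(t)\,\psi(y).
$$
The new curvature $-H_{yy}/H$ lies in $[\alpha-O(\epsilon),\,\beta+O(\epsilon)]$, hence in $[\kappa_-,\kappa_+]$ for small $\epsilon$. The original segment remains a unit-speed geodesic, and $K=\beta$ along it. As $\epsilon\to0$, the metrics converge to that of $M_\alpha$ in $C^1$, so their geodesics converge on bounded intervals.

*Step 2: its injectivity radius.* Fix $s<s'<\pi/\sqrt{\kappa_+}$. There are no conjugate points within length $s'$. If $\operatorname{inj}M<s'$, Klingenberg's lemma [17, Ch. 13] therefore gives a geodesic loop of length less than $2s'$.

The surface $M_\alpha$ has no loop of length at most $2s'$, so any such loop meets the perturbed region. The lengths of these loops have a positive lower bound, because the Christoffel symbols are uniformly bounded on compact sets. If the loops existed for arbitrarily small $\epsilon$, a subsequence would converge to a geodesic loop of $M_\alpha$ of length at most $2s'$. Hence $\operatorname{inj}M\ge s'>s$ for small $\epsilon$.

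*Step 3: the violation.* Let $e$ be the endpoint of the geodesic of length $\nu s$ that leaves $x$ at angle $\varphi$ to the segment. Fix $\varphi>0$ so small that $d(p,e)<\rho$ in $M_\alpha$ and
$$
(\cos\varphi-\nu)\operatorname{sn}_\alpha(\nu s)>(1-\nu\cos\varphi)\operatorname{sn}_\beta(s).
$$
Define $e$ in the same way in the perturbed terrain. Then $x\in\Gamma(p,e)$ and $J(p,x)=\operatorname{sn}_\beta(s)$.

As $\epsilon\to0$, the curvature along the geodesic to $e$ stays bounded and converges to $\alpha$ at every positive parameter. Thus $J(e,x)\to\operatorname{sn}_\alpha(\nu s)$. For small $\epsilon$, we have $d(p,e)<\rho$ and (3) fails. By (4), $\rho^*<\rho$. ∎

**Remark 3.** If $\kappa_+<0$ and $\nu^2\kappa_-\ge\kappa_+$, then $R_0=\infty$. On a simply connected terrain, this is also the curvature condition under which the Kirszbraun theorem of Lang and Schroeder [19] extends $1/\nu$-Lipschitz self-maps. Such terrains have exponential area growth, in agreement with Theorem 1.

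## VI. EXAMPLES

### A. Height Maps and Speed Maps

**Corollary 2.** *Let $M$ be one of the following terrains, without walls.*

1. *The graph of a smooth function $h:\mathbb R^2\to\mathbb R$ whose gradient grows at most polynomially and whose Hessian is nonsingular at some point.*
2. *The plane with both agents' speed limits multiplied by a smooth nonconstant factor $c(x)$, bounded above and below by positive constants.*

*Then for every $\nu\in(0,1)$ there are initial positions $(p,e)$ and a finite target outside $\mathcal A(p,e)$ that an attacker with a large enough sensing radius can surely breach.*

*Proof.* The graph is complete and not flat. A ball of radius $R$ projects into a Euclidean disc of radius $R$, so area growth is at most polynomial.

The second terrain has the complete metric $c^{-2}|dx|^2$, with quadratic area growth and curvature $c^2\Delta\ln c$. It is not flat, because a bounded harmonic function on the plane is constant.

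In both cases Theorem 1 gives $\rho^*<\infty$. Now apply (4) and Lemma 4. ∎

The saddle $h(x,y)=xy$ is included. On it, shortest paths are unique and every Apollonius circle is a smooth closed curve. Even so, no finite speed advantage makes all these circles enforceable.

### B. Explicit Sensing Radii

On a sphere of radius $r$, we have $R_0=\pi r/(1+\nu)$. Theorem 2 and the constant-curvature case of its proof give
$$
\rho^*=\pi r\,\frac{1-\nu}{1+\nu}.
$$

Under the bound $|K|\le r^{-2}$, we have $R_0=rz$, where $z\in(0,\pi)$ solves $\sinh(\nu z)=\sin z$. The simulations in [1] use $\nu=0.85$ and $\rho_A=1$. For this speed ratio, $z$ is slightly larger than $0.75$. Corollary 1 therefore applies to those agents on every terrain with $|K|\le1/81$ and $\operatorname{inj}M\ge6.75$.

## VII. CONCLUSIONS

We studied when a faster defender can hold an attacker to its Apollonius circle on a curved surface. Without walls or a sensing limit, this property singles out the Euclidean plane among terrains of polynomial area growth, and one speed ratio suffices to do so. With limited sensing, it holds up to a sharp radius determined by the curvature bounds and the injectivity radius, including between convex walls.

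Several questions remain. The true winning region for engagements that start beyond $\rho^*$ is not determined here, and neither is the optimal long-run capture fraction on curved terrain. The flatness argument uses the two-dimensional identity (16), so rigidity in higher dimensions will need another idea.
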